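# Contraction Fixed Points When Only the Solution Is Smooth: Strong Tractability and the Exact Exponent for Bellman's Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst case complexity of quasilinear fixed point problems with $d$ state variables, $m$ actions and discount factor $\beta$. Here $m$ and $\beta$ are fixed and $d$ is arbitrary. Apart from continuity, our only assumption is that the fixed point, or the vector of action values, lies in the unit ball of a weighted Sobolev space with weights $\gamma_j$. Payoffs and successive approximations need not be smooth, and transition laws need not have densities. We count the states at which the payoffs and transition laws are inspected. Computing the fixed point at one state is strongly tractable if and only if $\sum_j\gamma_j<\infty$. For summable weights and Bellman's equation with $m\ge2$ and smooth action values, the strong exponent is exactly

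$$\max\Big\{\frac{2q}{q+2},\ \frac{2q\,p_\gamma}{1+2p_\gamma},\ q\,p_\gamma\Big\},\qquad q=\max\Big\{2,\ \frac{\ln m}{\ln(1/\beta)}\Big\},$$

where $p_\gamma$ is the summability exponent of the weights. If $m\beta^2\ge1$, randomization does not lower it. We also determine the exponent for uniform approximation. If $p_\gamma<1$, the upper bounds extend to risk-sensitive equations, and for smoothed Bellman operators they hold with $q=2$ for every $\beta$.

## 1 Introduction

This paper concerns the equation

$$V=\Gamma(V):=f(u_1+\beta E_1V,\dots,u_m+\beta E_mV), \tag{1}$$

where $V$ is a function of $d$ variables, the $E_k$ are conditional expectations, and $f$ is monotone and commutes with the addition of constants. Examples are asset pricing equations, Bellman's equation, and its smoothed versions used in econometrics. We ask whether special structure of the *solution alone* removes the curse of dimensionality, and at what cost.

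For Lipschitz data, deterministic algorithms suffer from the curse [5]. Randomization can remove it, as shown in [13] and, much more generally, in [1]; see also [2]. Rust, Traub and Woźniakowski [14] sought a deterministic remedy in the weighted Sobolev spaces of [15]. Their strong tractability theorem requires the successive approximations, as well as the fixed point, to remain bounded in the weighted norm. They verify this only when all actions have the same transition density, which makes the equation linear, and they point out that the kinks of the Bellman operator obstruct their method. Their bounds on state-dependent densities are also uniform in $d$. Bray [4] has shown how restrictive the related density assumptions of [13] are.

In reinforcement learning, an assumption on the solution alone is called realizability. It has been studied mainly for finite horizons and finitely many basis functions. It gives polynomial bounds for the value function when the number of actions is fixed [16], and permits exponential lower bounds when that number grows [17, 18]. In these lower bounds the basis functions are designed together with the hard problem. Our space is prescribed and infinite dimensional, and a hard problem must conceal its solution at every point of a cube.

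Our results are as follows. We assume that either the fixed point or the vector of action values belongs to the weighted unit ball.

1. For every quasilinear $f$, computing the fixed point at one state is strongly tractable exactly when the weights are summable (Theorem 1). With known transitions and free precomputation, as in [14], the arithmetic cost is then also polynomial in $\varepsilon^{-1}$ independently of $d$ (Theorem 2).

2. For Bellman's equation with $m\ge2$, smooth action values and summable weights, we find the exact exponents of pointwise and uniform approximation (Theorem 3). The pointwise exponent equals $1$ precisely when $m\beta^2\le1$ and $p_\gamma\le1/2$. If $p_\gamma>0$, it grows in proportion to $1/(1-\beta)$ as $\beta\to1$.

3. If $p_\gamma<1$ and $\nabla f$ is uniformly continuous, the pointwise exponent is at most $\max\{1,2p_\gamma\}$ for all $m$ and $\beta$. For $p_\gamma<1$, our bounds on the number of inspected states also cover discounted risk-sensitive equations (Theorem 4). Such an extension was anticipated in [14].

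For example, let $m=2$, $\beta=0.95$ and $\gamma_j=j^{-4}$. The pointwise exponent for Bellman's equation is about $4.5$. With logit shocks of any fixed positive size it is at most $1$.

The sample points come from existence arguments, and the constants depend on $m$, $\beta$ and the weights. The lower bounds use transition laws without densities. We do not determine the best exponent of arithmetic operations.

Section 2 defines the problem. Section 3 presents the algorithms. Section 4 proves the matching lower bounds for Bellman's equation, and Section 5 treats smoothed and risk-sensitive operators.

## 2 Quasilinear Mappings with Smooth Solutions

Let $S_d=[0,1]^d$ and $0<\beta<1$. As in [14], a continuous function $f:\mathbb R^m\to\mathbb R$ is *quasilinear* if it is nondecreasing in each argument and $f(x_1+c,\dots,x_m+c)=f(x)+c$. It follows that

$$|f(x)-f(y)|\le\max_k|x_k-y_k|. \tag{2}$$

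We normalize $f(0)=0$ by moving a constant into the payoffs.

The payoffs $u_k$ are continuous functions on $S_d$. We put $E_kV(s)=\int V(t)P_k(dt|s)$, where each $P_k$ is a weakly continuous Markov kernel. By (2), equation (1) has a unique continuous solution $V^*$. The *action values* are $Q_k^*=u_k+\beta E_kV^*$, so that $V^*=f(Q^*)$.

Fix weights $\gamma_1\ge\gamma_2\ge\dots>0$. Let $F_d$ be the Hilbert space with reproducing kernel $K_d(s,t)=\prod_{j\le d}(1+\gamma_j\min(s_j,t_j))$. Its norm is

$$\|h\|_F^2=\sum_{U\subset\{1,\dots,d\}}\ \prod_{j\in U}\gamma_j^{-1}\int_{[0,1]^U}|\partial_Uh(s_U,0)|^2\,ds_U .$$

For a vector of functions, $\|\cdot\|_F$ is the largest norm of a component. Let

$$p_\gamma=\inf\Big\{p>0:\sum_j\gamma_j^p<\infty\Big\}.$$

Except in the last assertion of Theorem 1, we assume $\sum_j\gamma_j<\infty$. Then $p_\gamma\le1$ and

$$\|h\|_\infty\le C_0\|h\|_F,\qquad C_0=\prod_j(1+\gamma_j)^{1/2}. \tag{3}$$

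**Definition 1:** We distinguish two cases.

- In *case V*, put $W^*=V^*$, $TW=\Gamma(W)$ and $V_W=W$.
- In *case Q*, put $W^*=Q^*$, $(TW)_k=u_k+\beta E_kf(W)$ and $V_W=f(W)$.

In both cases $W^*=TW^*$. A problem is *admissible* if $\|W^*\|_F\le1$. □

Case Q is the natural one for Bellman's equation, where $f=\max$, because it allows $V^*$ to have kinks.

**Definition 2:** A *query* at $s$ returns $u_k(s)$ and the measures $P_k(\cdot|s)$ for all $k$. Let $n(\varepsilon,d)$ be the least number of adaptive queries with which a deterministic algorithm finds $V^*(s_0)$ to within $\varepsilon$, for every given $s_0$ and every admissible problem. The problem is *strongly tractable* if $n(\varepsilon,d)\le C\varepsilon^{-p}$ for all $d$ and all $\varepsilon\in(0,1/2)$. The infimum of such $p$ is the *strong exponent* $p^*$. We define $p^*_\infty$ in the same way for approximation of $V^*$ in the supremum norm. □

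The upper bounds on queries need no advance knowledge of the kernels. The lower bounds hold even if the kernels are known, so that only payoff evaluations count.

We write

$$q_\beta=\frac{\ln m}{\ln(1/\beta)},\qquad q^*=\max\{2,q_\beta\},\qquad \alpha(q)=\max\Big\{\frac2{q+2},\frac{2p_\gamma}{1+2p_\gamma},p_\gamma\Big\}.$$

The integral of $g$ against $\mu$ is $\mu(g)$, and $[m]=\{1,\dots,m\}$. Positive constants $c$ and $C$ may depend on fixed parameters. They never depend on $d$, $\varepsilon$, the payoffs or the kernels.

## 3 Algorithms

We push a measure forward through the transition laws and replace it after each step by a measure with few atoms. We then solve the equation at these atoms only. Repeated compression of a propagated measure is used in [9], and propagation of errors in $L_q$ norms is used in [11]. The number of atoms is governed by the following inequality, whose constant is independent of $d$.

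**Lemma 1** *Let $q\ge2$, and let $\alpha(q)<\alpha<1$ or $\alpha=1$. Then*

$$\|h\|_\infty\le C\,\|h\|_{L_q(S_d)}^{1-\alpha}\,\|h\|_F^{\alpha},\qquad h\in F_d.$$

Proof: For $\alpha=1$ this is (3). Otherwise we first find $r\in[2,q]$ such that, with $1/\omega=1-(1-\alpha)/r-\alpha/2$,

$$(1-\alpha)/r<\alpha/2,\qquad \alpha\omega/2>p_\gamma. \tag{4}$$

If $\alpha>1/2$, take $r=2$, so that $\omega=2$. If $\alpha\le1/2$, choose $\alpha_0\in(\alpha(q),\alpha)$ and put $r=2/\alpha_0-2$. The first inequality follows from $\alpha>\alpha_0$. Moreover $1/\omega\le1-\alpha_0$, which gives $\alpha\omega/2\ge\alpha_0/(2-2\alpha_0)>p_\gamma$.

In one variable, let $A_l$ average over dyadic intervals of length $2^{-l}$. Put $\Delta_0=A_0$ and $\Delta_l=A_l-A_{l-1}$. For $\ell\in\mathbb N_0^d$, let $\Delta_\ell=\bigotimes_j\Delta_{\ell_j}$ and $|\ell|=\sum_j\ell_j$. Fix $s$ and write $a_\ell=|\Delta_\ell h(s)|$. Continuity of $h$ gives $|h(s)|\le\sum_\ell a_\ell$.

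The $\Delta_\ell$ are mutually orthogonal projections in $L_2$, and each has norm one in $L_\infty$. The function $\Delta_\ell h$ is constant on boxes of volume $2^{-|\ell|}$. Hence the Riesz–Thorin theorem yields

$$\sum_\ell2^{-|\ell|}a_\ell^r\le\sum_\ell\|\Delta_\ell h\|_{L_r}^r\le\|h\|_{L_r}^r. \tag{5}$$

By (4) there is $\zeta<1/2$ with $\zeta\alpha>(1-\alpha)/r$. Put $w_{j,0}=1$ and $w_{j,l}=c\gamma_j^{-1/2}2^{\zeta l}$ for $l\ge1$, where $c^2\sum_{l\ge1}2^{(2\zeta-1)l}=1/2$. A univariate function satisfies $|\Delta_lg|\le2^{-l/2}\|g'\|_2$ for $l\ge1$. Therefore

$$\sum_lw_{j,l}^2|\Delta_lg(s_j)|^2\le(|g(0)|+\|g'\|_2)^2+\frac{\|g'\|_2^2}{2\gamma_j}\le(1+2\gamma_j)\Big(g(0)^2+\frac{\|g'\|_2^2}{\gamma_j}\Big).$$

Norms of Hilbert space operators multiply under tensor products. With $w_\ell=\prod_jw_{j,\ell_j}$ we obtain

$$\sum_\ell w_\ell^2a_\ell^2\le\prod_j(1+2\gamma_j)\,\|h\|_F^2. \tag{6}$$

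Now write

$$a_\ell=(2^{-|\ell|/r}a_\ell)^{1-\alpha}\,(w_\ell a_\ell)^\alpha\,\big(2^{|\ell|(1-\alpha)/r}w_\ell^{-\alpha}\big)$$

and apply Hölder's inequality with exponents $r/(1-\alpha)$, $2/\alpha$ and $\omega$. The first two sums are bounded by (5) and (6). The third is at most $\prod_j(1+C\gamma_j^{\alpha\omega/2})$, which is finite by (4). Finally, $\|h\|_{L_r}\le\|h\|_{L_q}$. □

We need a standard, crude discretization before the sharp one.

**Lemma 2** *Let $m'\in\{1,m\}$, let $\phi$ be Lipschitz on $[-C_0,C_0]^{m'}$, and let $\mu$ be a probability on $S_d$. For every $n$ there is a probability $\hat\mu$ with at most $n$ atoms such that $|\mu(\phi\circ W)-\hat\mu(\phi\circ W)|\le Cn^{-1/2}$ whenever $\|W\|_F\le1$.*

Proof: Draw $s_1,\dots,s_n$ independently from $\mu$. For independent random signs, the vector contraction inequality [10] states that

$$\mathbb E\sup_W\sum_i\epsilon_i\phi(W(s_i))\le\sqrt2\,\mathrm{Lip}(\phi)\,\mathbb E\sup_W\sum_{i,k}\epsilon_{ik}W_k(s_i).$$

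By the reproducing property, the last expectation is at most $m'C_0\sqrt n$. Apply symmetrization to $\phi$ and $-\phi$, and let $\hat\mu$ be a suitable empirical measure. □

**Lemma 3** *Let $q$ and $\alpha$ be as in Lemma 1, and fix $\eta>0$. For every probability $\mu$ on $S_d$ and every $\varepsilon\in(0,1/2)$, there is a probability $\nu$ with at most $C\varepsilon^{-q\alpha}\ln^2\varepsilon^{-1}$ atoms such that*

$$\mu(|h|^q)\le(1+\eta)\big(\nu(|h|^q)+\varepsilon^q\|h\|_F^q\big),\qquad h\in F_d.$$

Related finite dimensional results appear in [3, 6]. The covering argument below adapts the use of mistake bounds in [19].

Proof: It suffices to obtain the factor $1+O(\eta)$ for small $\eta$. Let $\mu'$ be the mixture of $\mu$ and Lebesgue measure with weights $1-\eta$ and $\eta$. Lemma 2 and homogeneity give a probability $\mu_1$ on a set $Z$ of $O(\varepsilon^{-2q})$ points such that

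$$\mu'(|h|^q)\le\mu_1(|h|^q)+\varepsilon^q\|h\|_F^q=:|||h|||^q. \tag{7}$$

By Lemma 1, $\|h\|_\infty\le K|||h|||$ with $K=C\varepsilon^{-\alpha}\ge2$. The new norm is equivalent to $\|\cdot\|_F$. Both of its terms satisfy Clarkson's inequality, so

$$|||(g+h)/2|||^q+|||(g-h)/2|||^q\le\big(|||g|||^q+|||h|||^q\big)/2. \tag{8}$$

We claim that its unit ball can be approximated on $Z$, with uniform error $\delta\le K$, by at most

$$(2|Z|+1)^{(2K/\delta)^q} \tag{9}$$

functions. Given $h$ in this ball, start with $g_0=0$. If $\pm(h(z)-g_i(z))>\delta$ at some $z\in Z$, impose the constraint $\pm(g(z)-g_i(z))\ge\delta$ with the same sign. Let $g_{i+1}$ be the unique function of least new norm that satisfies all constraints imposed so far.

Since $h$ satisfies the constraints, $|||g_i|||\le1$ for all $i$. The midpoint of $g_i$ and $g_{i+1}$ satisfies the constraints defining $g_i$, and $|||g_{i+1}-g_i|||\ge\delta/K$. Thus (8) gives

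$$|||g_{i+1}|||^q\ge|||g_i|||^q+2(\delta/2K)^q.$$

The process stops within $(2K/\delta)^q$ steps. Its result is determined by the sequence of points and signs, which proves (9).

Put $x_i=\eta(1+\eta)^i$, and let $L=O(\ln\varepsilon^{-1})$ be the first index with $x_L\ge K$. For $i<L$, apply (9) with $\delta=\eta x_i/2$ and take the sets $\{z:|g(z)|>x_i+\delta\}$. They form a family $\mathcal A_i$ with $\ln|\mathcal A_i|\le C(K/x_i)^q\ln\varepsilon^{-1}$. For every $h$ in the ball, some $A\in\mathcal A_i$ satisfies, on $Z$,

$$\{|h|>x_{i+1}\}\subset A\subset\{|h|>x_i\}.$$

Let $\nu$ be the empirical measure of $n$ draws from $\mu_1$, and put $b_i=\eta/(Lx_i^q)$. By Chernoff's bound, the inequality

$$\nu(A)\ge(1-\eta)\mu_1(A)-b_i \tag{10}$$

fails with probability at most $\exp(-\eta^2nb_i/2)$. For $n=\lceil CK^qL\ln\varepsilon^{-1}\rceil$, a union bound gives a $\nu$ satisfying (10) for all $i<L$ and all $A\in\mathcal A_i$.

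Put $c_0=x_0^q$ and $c_i=x_i^q-x_{i-1}^q$. For $0\le a\le K$,

$$\sum_{i<L}c_i1_{\{a>x_i\}}\le a^q\le x_1^q+(1+\eta)^{2q}\sum_{i<L}c_i1_{\{a>x_{i+1}\}}.$$

Since $\sum_ic_ib_i\le\eta$, it follows for $|||h|||=1$ that

$$\mu_1(|h|^q)\le O(\eta)+(1+O(\eta))\,\nu(|h|^q).$$

Add $\varepsilon^q\|h\|_F^q$, so that the left side becomes $1$, and move the additive $O(\eta)$ to the left. By homogeneity,

$$|||h|||^q\le(1+O(\eta))\big(\nu(|h|^q)+\varepsilon^q\|h\|_F^q\big)$$

for all $h$. Now use (7). □

**Lemma 4** *Let $q$ and $\alpha$ be as in Lemma 1, and fix $\kappa<1$. Suppose that a query at $s$ determines nonnegative measures $R_{kl}(\cdot|s)$, $k,l\in[m']$, with $\sum_lR_{kl}(S_d|s)\le\kappa$. For every probability $\mu$, one can adaptively query a set $X$ of at most $C\varepsilon^{-q\alpha}\ln^3\varepsilon^{-1}$ states with the following property. If $h\in F_d^{m'}$ satisfies*

$$|h_k(s)|^q\le\sum_l\int|h_l(t)|^q\,R_{kl}(dt|s),\qquad s\in X,\ k\in[m'], \tag{11}$$

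*then $\sum_k\mu(|h_k|^q)\le C\varepsilon^q\|h\|_F^q$.*

Proof: Regard $h$ as a function and $R$ as a kernel on $S_d\times[m']$. Choose $\eta$ with $\kappa'=(1+\eta)\kappa<1$. Let $\mu_0$ equal $\mu$ on every component.

Given $\mu_i$, apply Lemma 3 to each component, preserving its mass, and call the result $\nu_i$. Query the atoms of $\nu_i$ and put $\mu_{i+1}=(1+\eta)\nu_iR$. The mass of $\mu_i$ is at most $m'\kappa'^{\,i}$, and (11) gives

$$\mu_i(|h|^q)\le\mu_{i+1}(|h|^q)+(1+\eta)m'\kappa'^{\,i}\varepsilon^q\|h\|_F^q.$$

Stop when $\kappa'^{\,i}\le\varepsilon^q$. Sum these inequalities and bound the last integral by (3). □

**Theorem 1** *Let $f$ be quasilinear, and consider either case V or case Q. If $\sum_j\gamma_j<\infty$, then*

$$p^*\le q^*\alpha(q^*). \tag{12}$$

*If $p_\gamma<1$, then also*

$$p^*_\infty\le\frac{q^*\alpha(q^*)}{1-\alpha(q^*)}. \tag{13}$$

*If $\sum_j\gamma_j=\infty$, the problem is not strongly tractable.*

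Proof: Take $q>q^*$, so that $m\beta^q<1$. Take $\alpha\in(\alpha(q^*),1)$, or $\alpha=1$ if $p_\gamma=1$. Apply Lemma 4 with

$$R=\beta^q\sum_kP_k\ \text{ in case V},\qquad R_{kl}=\beta^qP_k\ \text{ in case Q}. \tag{14}$$

Choose any $W$ with $\|W\|_F\le1$ and $W=TW$ on $X$. This condition involves only the answers to the queries, and $W^*$ satisfies it. Output $V_W$.

By (2) and Jensen's inequality, $h=W-W^*$ satisfies (11). If $\mu$ is the point mass at $s_0$, the error at $s_0$ is $O(\varepsilon)$. If $\mu$ is Lebesgue measure, Lemma 1 gives uniform error $O(\varepsilon^{1-\alpha})$. Letting $q\to q^*$ and $\alpha\to\alpha(q^*)$ proves (12) and (13).

For the last assertion we use a decomposition argument in the manner of [12]. Let all $P_k(\cdot|s)$ be Lebesgue measure and let all $u_k=h$. Then

$$V^*=Q_k^*=h+\frac{\beta}{1-\beta}\int h.$$

Suppose that $n$ queries suffice for $\varepsilon=1/5$ and every $d$. Consider the points queried when $h=0$.

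Let $g_0$ and $g_1$ be the hat functions with slopes $\pm1$ on the two halves of $[0,1]$. Fix $l$ with $2^l>n$. For each set $U$ of $l$ coordinates, one of the $2^l$ products $\prod_{j\in U}g_{a_j}(s_j)$ vanishes at all queried points. The selected products are orthogonal in $F_d$. The squared norm of integration on their span is

$$\sum_{|U|=l}\ \prod_{j\in U}\frac{\gamma_j}{128},$$

which tends to infinity with $d$. For large $d$, the span therefore contains an $h$ with $\|h\|_F\le1/2$ and $\beta\int h=(1-\beta)/2$. This problem is admissible, has $V^*(0)=1/2$, and gives the same answers as $h=0$. This is a contradiction. □

We now turn to the total cost.

**Theorem 2** *Let $\sum_j\gamma_j<\infty$, in either case V or case Q. Suppose that the kernels are known, and that quantities independent of the payoffs may be precomputed. Then $V^*(s_0)$ can be found to within $\varepsilon$ with at most $C\varepsilon^{-p}$ arithmetic operations and evaluations of $u_k$ and $f$, where $C$ and $p$ do not depend on $d$.*

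Proof: Fix an even integer $q\ge2$ with $\kappa=m\beta^q<1$, and an integer $t$ with $\kappa^{t/q}\le1/4$. By Lemma 2, replace each $P_k(\cdot|s)$ by a probability with $O(\varepsilon^{-2})$ atoms that integrates $V_W$ to within $\varepsilon$ for all $\|W\|_F\le1$. Let $\hat T$ be the resulting operator and $\bar P$ the average of the $m$ new kernels. Writing $|W|^q=\sum_k|W_k|^q$, we have

$$\|\hat T^tW^*-W^*\|_\infty\le C\varepsilon,\qquad |\hat T^tW-\hat T^tW'|^q\le\kappa^t\bar P^t|W-W'|^q.$$

Let $\mu_0$ be the point mass at $s_0$. Lemma 2 gives successive probabilities $\mu_i$ with $O(\varepsilon^{-2q})$ atoms such that

$$(\mu_i\bar P^t)(|h|^q)\le|||h|||_{i+1}^q,\qquad |||h|||_i^q:=\mu_i(|h|^q)+\varepsilon^q\sum_k\|h_k\|_F^q.$$

Put $L=\lceil\log_2\varepsilon^{-1}\rceil$ and $W^{(L)}=0$. For $i=L-1,\dots,0$, compute $y=\hat T^tW^{(i+1)}$ at the atoms of $\mu_i$. Let $W^{(i)}$ minimize, to within $\varepsilon^q$,

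$$\Phi(W)=\mu_i(|W-y|^q)+\varepsilon^q\sum_k\|W_k\|_F^q.$$

The triangle inequality gives

$$|||W^{(i)}-W^*|||_i\le2\Phi(W^*)^{1/q}+\varepsilon\le\tfrac12|||W^{(i+1)}-W^*|||_{i+1}+C\varepsilon.$$

Hence these errors stay bounded, and the final error at $s_0$ is $O(\varepsilon)$.

Each value of $y$ involves $O(\varepsilon^{-2t})$ predetermined states. The minimization may be restricted to the span of the functions $K_d(\cdot,s)$ at the atoms of $\mu_i$. Precompute an orthonormal basis of this span and its values at all states used. In these coordinates $\Phi$ is a convex polynomial with $\Phi(0)=O(1)$. Its minimizer has norm $O(\varepsilon^{-1})$, and its Hessian is $O(\varepsilon^{2-q})$ on balls of that radius. Gradient descent from zero with a constant step therefore needs $O(\varepsilon^{-2q})$ steps, each of polynomial cost. □

## 4 The Bellman Case

In this section $f=\max$, $m\ge2$, and we work in case Q. We show that every term in (12) and (13) is necessary. Multiplying all payoffs by a positive number multiplies $V^*$ and $Q^*$ by that number, so we may normalize at the end of each construction.

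If $p_\gamma>0$, fix $\rho>1/p_\gamma$. Then $\rho>1$, and

$$\gamma_d\ge d^{-\rho}\quad\text{for infinitely many }d. \tag{15}$$

If $p_\gamma=0$, the bounds involving $\rho$ are not needed.

**Bounds that do not depend on the discount factor.** We use two families indexed by $h\in F_d$.

In the first, the state never moves and $u_k=(1-\beta)h$. Then $V^*=Q_k^*=h$.

In the second, all $P_k(\cdot|s)$ equal a fixed probability $\mu$, $u_1=h$, and $u_k=-h$ for $k\ge2$. Then $V^*=|h|+\beta\mu(|h|)/(1-\beta)$ and $\|Q^*\|_F\le C\|h\|_F$.

Consider the $n$ points queried when $h=0$. Each of the following functions vanishes at these points.

- Let $h(s)$ be the distance from $s_1$ to the set consisting of $0$, $1$ and the queried first coordinates. Then $\int h\ge cn^{-1}\|h\|_F$.
- Keep only the hat over the longest gap in this set. Then $\|h\|_\infty\ge cn^{-1/2}\|h\|_F$.
- Let $d=2n$ and $h(s)=\sum_j\theta_j(2s_j-1)$. Choose $\theta$ to be an extreme point of the set of $\theta\in[-1,1]^d$ for which $h$ vanishes at the queried points. At least $n$ of its coordinates equal $\pm1$, so $\|h\|_\infty\ge n$. By Khintchine's inequality, the mean of $|h|$ over the vertices is at least $c\sqrt n$. Also $\|h\|_F^2\le d^2+4d/\gamma_d\le Cd/\gamma_d$.

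Use the second family for pointwise approximation and the first for uniform approximation. By (15) and monotonicity of the weights, letting $\rho\to1/p_\gamma$, we obtain

$$p^*\ge\max\{1,2p_\gamma\},\qquad p^*_\infty\ge\max\Big\{2,\frac{2p_\gamma}{1-p_\gamma}\Big\}. \tag{16}$$

These match Theorem 1 when $q^*=2$.

The remaining bounds also apply to randomized algorithms that have a fixed query budget and succeed with probability at least $2/3$.

**Lemma 5** *Consider a probability distribution on finitely many admissible problems. Suppose that every query has a default answer, which is returned with probability at least $1-\delta$. Suppose also that the problems form two classes of probability $1/2$, and that solutions from different classes are more than $2\varepsilon$ apart. Then every deterministic or randomized algorithm needs at least $1/(6\delta)$ queries.*

Proof: Fix the algorithm's random choices and follow it for $n$ queries on the default answers. Outside a set of probability $n\delta$, all problems produce this same run. Its output is correct for at most one class. The average probability of success is therefore at most $1/2+n\delta$. □

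**One state variable.** We place the hidden-leaf example of [7] on an interval. Let action $k$ move $s\in[0,1]$ to $(s+k-1)/m$. Divide the interval into $N=m^L$ equal cells. Let all payoffs equal a hat $u$ with slopes $\pm1$ on one cell.

Value iteration shows that $V^*$ is Lipschitz. Differentiating Bellman's equation almost everywhere gives

$$\|(V^*)'\|_2\le\|u'\|_2+\beta m^{-1/2}\|(V^*)'\|_2.$$

Hence $\|Q^*\|_F\le CN^{-1/2}$. Every cell midpoint can be reached from $1/2$ in $L$ steps, so

$$V^*(1/2)\ge\tfrac12N^{-1-1/q_\beta},\qquad\|V^*\|_\infty\ge\tfrac12N^{-1}.$$

Normalize, and apply Lemma 5 to the zero payoff and a uniformly chosen cell. This gives

$$p^*\ge\frac{2q_\beta}{q_\beta+2},\qquad p^*_\infty\ge2. \tag{17}$$

**Many state variables.** In high dimension there are peaked functions of much smaller norm than a localized hat. They do not vanish away from their peaks, however, and a payoff of this shape would reveal the peak at once. We arrange for the values away from the peaks to be produced entirely by continuation values. The process that produces them leads back to the peaks. Nearly orthogonal vectors and geometrically scaled values are used in a related way in [17].

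Take a large $d$ satisfying (15), and fix an integer $R\ge2$. Put

$$J=\lfloor d/m\rfloor-1,\qquad r=\lceil R\log_mJ\rceil,\qquad M=m^r,\qquad N=M^R.$$

Constants may now depend on $R$ and $\rho$. Thus $M\asymp J^R$ and $N\asymp J^{R^2}$.

The unknown parameter is a word $\theta\in[m]^{rR}$, divided into $R$ blocks of length $r$. Let $\theta^j$ consist of its first $j$ blocks. Let $\mathcal W$ be the set of all words of length $jr$, $0\le j<R$.

We carry out the construction for two alphabet sizes: $B=2$, with $\iota=0$, and $B=J$, with $\iota=1$. Let $\varphi_1,\dots,\varphi_B$ be the piecewise linear partition of unity associated with $B$ equally spaced grid points of $[0,1]$, including both endpoints. Put $\psi_a=(B\varphi_a-1)/(B-1)$. Then

$$|\psi_a|\le1,\qquad\sum_a\psi_a=0,\qquad\|\psi_a'\|_2^2\le8B.$$

Given codewords $x_v\in[B]^J$ for $v\in\mathcal W$, define

$$t_v(y)=\frac1J\sum_{i=1}^J\psi_{x_v(i)}(y_i),\qquad y\in[0,1]^J.$$

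Let $y^v$ be the grid point corresponding to $x_v$, so that $t_v(y^v)=1$. Put $\tau=(\ln J)^2/\sqrt{JB}$.

**Lemma 6** *For large $J$, the codewords can be chosen so that*

*(a) $|t_{v'}(y^v)|\le1/2$ whenever $v'\ne v$;*

*(b) for every $y\in[0,1]^J$, at most $J$ words $v$ satisfy $|t_v(y)|>\tau$.*

Proof: Choose all letters independently and uniformly. By Hoeffding's inequality, (a) fails for a given pair with probability at most $2e^{-J/8}$. There are only polynomially many pairs.

If (b) fails, a signed sum of $J$ distinct functions $t_v$ exceeds $J\tau$ somewhere. This sum is piecewise linear in each coordinate, so it exceeds $J\tau$ at a grid point. Fix the words, the signs and the grid point. After multiplication by $J$, the sum consists of $J^2$ independent centered variables, each bounded by one and of variance $1/(B-1)\le2/B$. Bernstein's inequality bounds the probability by

$$\exp\Big(-\frac{J^2\tau^2}{4/B+2\tau/3}\Big)\le\exp\big(-\tfrac12J\ln^2J\big).$$

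The number of choices is at most $(2B|\mathcal W|)^J=\exp(O(J\ln J))$. □

A *test* is one of the following functions of $\theta$ with values in $\{0,1\}$, or its complement. Here $0\le j<R$.

- The indicator $e_{j,w}$ that block $j+1$ begins with the word $w$, where $0\le|w|\le r$.
- The indicator that $x_{\theta^j}(i)=a$, where $i\in[J]$ and $a\in[B]$.

Since $JB\le M$, there are $O(M)$ tests. The constant $1=e_{j,\emptyset}$ is among them.

Define amplitudes $a_{j,l}$, $0\le l\le r$, and a number $\lambda$ by

$$a_{R-1,r}=1,\qquad a_{j,l}=\beta a_{j,l+1},\qquad a_{j,r}=\frac{\beta a_{j+1,0}}{4J},\qquad\lambda=\frac{\beta a_{0,0}}4.$$

Then

$$a_{0,0}=\beta^{rR}\Big(\frac{\beta}{4J}\Big)^{R-1}\asymp J^{-R^2/q_\beta-R+1}. \tag{18}$$

Let $D$ be the least even integer with $(D-1)(1+\iota)/2\ge R^2/q_\beta+R$. For large $J$,

$$4D\tau^{D-1}\le\beta\lambda. \tag{19}$$

For all $j$, $w$, both signs, and all tests $b,b'$, consider the following functions of $y$:

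$$\begin{aligned}
G_{j,w,b}(y)&=a_{j,|w|}\,b(\theta)\,e_{j,w}(\theta)\,t_{\theta^j}(y)^D,\\
H_{j,\pm,b,b'}(y)&=\lambda\big(\pm t_{\theta^j}(y)+b(\theta)+b'(\theta)-2\big),\\
Y(y)&=y_1 .
\end{aligned}$$

List them as $g_1^\theta,\dots,g_I^\theta$, in an order independent of $\theta$. We have $I=O(M^2)$. Let $\chi_1,\dots,\chi_I$ be the piecewise linear partition of unity at equally spaced points $z_1,\dots,z_I$ of $[0,1]$.

A state contains $m$ pairs $(z^{(k)},y^{(k)})\in[0,1]\times[0,1]^J$. The $z^{(k)}$ are its first $m$ coordinates, and any spare coordinates are ignored. Prescribe

$$Q_k^\theta(s)=\sum_i\chi_i(z^{(k)})\,g_i^\theta(y^{(k)}),\qquad V^\theta=\max_kQ_k^\theta. \tag{20}$$

Any list of at most $m$ expressions $g_i^\theta(y)$ specifies a state, independently of $\theta$, at which $V^\theta$ is their maximum. To form it, use the pairs $(z_i,y)$, repeat the last pair if necessary, and set spare coordinates to zero. The function $Y$ makes every constant in $[0,1]$ available in such a list.

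We now construct probabilities $\pi_i(\cdot|y)$, independent of $\theta$, such that

$$g_i^\theta(y)-\beta\int V^\theta\,d\pi_i(\cdot|y) \tag{21}$$

has a common value for all but at most $J$ parameters $\theta$. Any probability not assigned below goes to the state of constant value zero.

*1. The function $Y$.* It does not depend on $\theta$, so nothing needs to be assigned.

*2. The functions $H$.* We have

$$t_{\theta^j}(y)=-\frac1{B-1}+\frac B{(B-1)J}\sum_{i,a}\varphi_a(y_i)\,1_{\{x_{\theta^j}(i)=a\}}.$$

For the negative sign we use complementary tests. Thus, up to a term independent of $\theta$,

$$H=\lambda\sum_{b''}c_{b''}(y)\,b''(\theta),$$

with continuous nonnegative coefficients of sum at most $4$. Move with probability $c_{b''}(y)/4$ to the state of value $G_{0,\emptyset,b''}(y^\emptyset)=a_{0,0}b''(\theta)$. Then (21) is independent of $\theta$.

*3. The functions $G$ with $|w|<r$.* Since $D$ is even,

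$$G_{j,w,b}(y)=\beta\max_{k\in[m]}G_{j,wk,b}(y).$$

Move to the state specified by this maximum. Then (21) vanishes.

*4. The functions $G$ with $|w|=r$.* For $|t|\le1$, write $t^D=\phi_0(t)+\phi_1(t)$, where

$$\phi_0(t)=D(D-1)\int_0^\tau\xi^{D-2}(|t|-\xi)_+\,d\xi$$

and $\phi_1$ is the same integral over $[\tau,1]$. Then $0\le\phi_1\le1$, and $\phi_1(t)=0$ for $|t|\le\tau$. Split $G$ accordingly.

For the part containing $\phi_0$, note that for $\xi\ge0$,

$$\max\{H_{j,\pm,b,e_{j,w}}(y),\lambda\xi\}=\lambda\xi+\lambda\,b\,e_{j,w}\,(\pm t_{\theta^j}(y)-\xi)_+ .$$

For each sign, move to this state with density $a_{j,r}D(D-1)\xi^{D-2}/(\beta\lambda)$ in $\xi\in[0,\tau]$. By (19), this uses total probability at most $1/2$. The discounted contribution is $a_{j,r}b\,e_{j,w}\phi_0(t_{\theta^j}(y))$ plus a term independent of $\theta$.

For the part containing $\phi_1$, first let $j<R-1$. Lemma 6(a) gives, for every word $v$ of length $jr$,

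$$\max\Big\{G_{j+1,\emptyset,b}(y^{vw}),\frac{a_{j+1,0}}2\Big\}=\frac{a_{j+1,0}}2\big(1+b\,1_{\{\theta^{j+1}=vw\}}\big).$$

Move to this state with probability $\phi_1(t_v(y))/(2J)$. By Lemma 6(b), these probabilities sum to at most $1/2$. The discounted contribution is $a_{j,r}b\,e_{j,w}\phi_1(t_{\theta^j}(y))$ plus a term independent of $\theta$. So (21) is again independent of $\theta$.

If $j=R-1$, leave the part containing $\phi_1$ in (21). It is nonzero only if the last block of $\theta$ is $w$ and $|t_{\theta^{R-1}}(y)|>\tau$. By Lemma 6(b), there are at most $J$ such $\theta$.

All the $\pi_i$ are weakly continuous in $y$. Define

$$P_k(\cdot|s)=\sum_i\chi_i(z^{(k)})\,\pi_i(\cdot|y^{(k)}),\qquad u_k^\theta=Q_k^\theta-\beta E_kV^\theta.$$

The payoffs are continuous, and by uniqueness (20) is the solution of Bellman's equation. The kernels do not depend on $\theta$. At most two of the $\chi_i$ are nonzero at any point. Hence, at every state of the cube, all but at most $2mJ$ parameters give a common default answer.

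It remains to estimate the norms. For a set $U$ of $l\le D$ coordinates,

$$|\partial_U(t_v^D)|\le(D/J)^l\prod_{i\in U}|\psi'_{x_v(i)}(y_i)|,$$

and mixed derivatives of higher order vanish. Every weight in use is at least $cJ^{-\rho}$. Consequently

$$\|t_v^D\|_F^2\le\sum_{l=0}^DJ^l\,(CBJ^{\rho-2})^l\le CJ^{D(\rho-1+\iota)}.$$

The same bound holds for the functions $H$, and $\|Y\|_F^2\le CJ^\rho$. Also $\sum_i\|\chi_i\|_F\le CI^{3/2}\le CM^3$. Norms multiply for functions of disjoint variables, so

$$\|Q^\theta\|_F\le\Lambda:=CJ^{4R+D(\rho-1+\iota)/2}. \tag{22}$$

Dividing the payoffs by $\Lambda$ makes all the problems admissible.

Split the parameters according to the test $b$ that the first letter of $\theta$ is $1$. Give each class probability $1/2$, spread uniformly. Lemma 5 applies with $\delta=m^2J/N$, and requires at least $cJ^{R^2-1}$ queries.

Let $s_0$ be the state of value $a_{0,0}b(\theta)$. After normalization, the two classes differ there by $a_{0,0}/\Lambda$.

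For the uniform problem, write $\theta=vw$ with $|w|=r$. The expression $G_{R-1,w,1}(y^v)$ equals $1$ for this parameter and is at most $1/2$ for every other one. Hence any two normalized solutions are at least $1/(2\Lambda)$ apart.

By (18), (22) and the choice of $D$,

$$\Lambda\asymp J^{\frac{R^2}{q_\beta}\cdot\frac{\rho-1+\iota}{1+\iota}+O(R)},\qquad \frac{\Lambda}{a_{0,0}}\asymp J^{\frac{R^2}{q_\beta}\cdot\frac{\rho+2\iota}{1+\iota}+O(R)}.$$

Let first $J\to\infty$ and then $R\to\infty$. We obtain

$$p^*\ge\frac{q_\beta(1+\iota)}{\rho+2\iota},\qquad p^*_\infty\ge\frac{q_\beta(1+\iota)}{\rho-1+\iota},\qquad\iota=0,1. \tag{23}$$

Finally let $\rho\to1/p_\gamma$. For $q_\beta\ge2$, the bounds (17) and (23) match Theorem 1. For $q_\beta<2$, the bounds (16) do so. This proves our main result.

**Theorem 3** *Let $f=\max$, $m\ge2$ and $\sum_j\gamma_j<\infty$. In case Q,*

$$p^*=\max\Big\{\frac{2q^*}{q^*+2},\ \frac{2q^*p_\gamma}{1+2p_\gamma},\ q^*p_\gamma\Big\},\qquad p^*_\infty=\max\Big\{2,\ 2q^*p_\gamma,\ \frac{q^*p_\gamma}{1-p_\gamma}\Big\},$$

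*where $p^*_\infty=\infty$ if $p_\gamma=1$. The exponents are the same when the kernels are known in advance. If $m\beta^2\ge1$, they are also the same for randomized algorithms with a fixed query budget and success probability $2/3$.*

The three terms are largest, respectively, for $p_\gamma\le1/q^*$, for $1/q^*\le p_\gamma\le1/2$, and for $p_\gamma\ge1/2$. They come from one finely resolved variable, many finely resolved variables, and many binary variables.

## 5 Smoothed and Risk-Sensitive Operators

The factor $m$ in the mass of (14) reflects our ignorance of which action matters at a given state. If $f$ is smooth, a rough solution already determines the choice probabilities approximately. Related local $L_2$ contraction arguments are used for soft fitted Q-iteration in [8]. Here Lemma 4 supplies the rough solution.

The same reasoning applies to nonlinear certainty equivalents. For a fixed real $\sigma\ne0$, put

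$$E_k^\sigma V(s)=\frac1\sigma\ln\int e^{\sigma V(t)}P_k(dt|s),$$

and let $E_k^0=E_k$. These operators are monotone and commute with the addition of constants. Equation (1) therefore remains a contraction when $E_k$ is replaced by $E_k^\sigma$. We make the same replacement in the action values and in Definition 1.

**Theorem 4** *Let $p_\gamma<1$ and $\sigma\in\mathbb R$, and consider either case V or case Q.*

*(a) The bounds (12) and (13) hold for every quasilinear $f$.*

*(b) If $f$ is quasilinear and has a uniformly continuous gradient, then for every $m$ and $\beta$,*

$$p^*\le\max\{1,2p_\gamma\},\qquad p^*_\infty=\max\Big\{2,\frac{2p_\gamma}{1-p_\gamma}\Big\}.$$

Proof: Let $P_k^V(dt|s)$ be the probability proportional to $e^{\sigma V(t)}P_k(dt|s)$. The derivative of $E_k^\sigma$ at $V$ is integration against $P_k^V$. If $\|V-\hat V\|_\infty\le\delta$, then $P_k^V\le e^{2|\sigma|\delta}P_k^{\hat V}$. Integrate the derivative along a segment and apply Jensen's inequality. For $V$ and $V'$ within $\delta$ of $\hat V$, this gives

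$$|E_k^\sigma V(s)-E_k^\sigma V'(s)|^q\le e^{2|\sigma|\delta}\int|V-V'|^q\,dP_k^{\hat V}(\cdot|s). \tag{24}$$

First use $\hat V=0$ and $\delta=C_0$. Choose $q\ge2$ so large that $m\beta^qe^{2|\sigma|C_0}<1$. The proof of (13) then applies, with (14) multiplied by $e^{2|\sigma|C_0}$. For any fixed $\delta>0$, it produces a set $X_0$ of $O(1)$ states such that all $W$ in the unit ball with $W=TW$ on $X_0$ are uniformly within $\delta$ of one another. Choose one such $\hat W$, and put

$$\hat V=V_{\hat W},\qquad \tilde P_k=e^{2|\sigma|\delta}P_k^{\hat V}.$$

In the second stage we always impose the equation on $X_0$ as well as on the new points.

For (a), fix $q>q^*$ and take $\delta$ so small that $m\beta^qe^{2|\sigma|\delta}<1$. By (24), the proof of Theorem 1 applies with $\tilde P_k$ in place of $P_k$ in (14).

For (b), note that $\nabla f$ is a probability vector. Given $\eta>0$, take $\delta$ small. If $x$ and $x'$ are within $\delta$ of $\hat x$ in each coordinate, the mean value formula and Jensen's inequality give

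$$|f(x)-f(x')|^2\le\sum_l\big(\partial_lf(\hat x)+\eta\big)|x_l-x_l'|^2.$$

Thus (11) holds with $q=2$. In case Q we take

$$R_{kl}(dt|s)=\beta^2\big(\partial_lf(\hat W(t))+\eta\big)\tilde P_k(dt|s).$$

In case V we put $\hat x_k(s)=u_k(s)+\beta E_k^\sigma\hat V(s)$ and take

$$R(dt|s)=\beta^2\sum_k\big(\partial_kf(\hat x(s))+\eta\big)\tilde P_k(dt|s).$$

In both cases the total mass is $\beta^2(1+m\eta)e^{2|\sigma|\delta}$, which is below one for small $\eta$ and $\delta$. Lemmas 4 and 1 now give the upper bounds, because $\alpha(2)=\max\{1/2,p_\gamma\}$.

The uniform lower bound in (16) used only the family in which the state never moves. That family is valid for every $f$ and $\sigma$, in both cases. □

Part (b) includes linear equations, the logit model, and every social surplus function $f(x)=\mathbb E\max_k(x_k+\xi_k)$, up to normalization, whose shocks are integrable and have a joint density. The partial derivatives of such a function are choice probabilities. They are uniformly continuous because translation of the density is continuous in $L_1$. The constants in part (b) depend on this modulus of continuity, and Theorem 3 gives the exponents when the shocks are absent.
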